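# Persistence Spheres in Two Parameters: Bi-Continuous Linear Representations of Persistence Modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistence spheres are a linear, Lipschitz representation of persistence diagrams with a continuous inverse. We show that such a representation also exists for bi-parameter persistence modules, although these have no complete barcode. Over any countable field, we embed all finitely presented bi-parameter modules, with no bound on their size, into a separable Hilbert space. The embedding turns direct sums into sums, is Lipschitz for the 1-presentation distance, and has a continuous inverse on its image. We also determine how good the inverse can be: a modulus $\rho$ is attainable at every module if and only if $\int_0^1\rho(r)^2r^{-3}\,dr<\infty$. The same condition governs ordinary diagrams. The proofs rest on two geometric results. Near any module, the presentation distance is equivalent, with universal constants, to a sum of four Wasserstein distances between projected barcodes. Moreover, the cost of simplifying a module to a given size is, up to universal constants, the total length of its short projected bars.

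**Keywords:** Topological Data Analysis, Multiparameter Persistence, Presentation Distance, Vectorization, Topological Machine Learning

## 1 Introduction

Many data sets are naturally filtered by two quantities, such as scale and density. Their homology is a bi-parameter persistence module. These modules admit no complete discrete invariant comparable to the persistence diagram (PD) (Carlsson and Zomorodian, 2009), which makes them hard to compare and to use in statistics.

**Data Analysis with Bi-Parameter Modules.** The counterpart of the 1-Wasserstein distance is the 1-presentation distance $d$ of Bjerkevik and Lesnick (2021). Over prime fields, it is the largest distance for which homology is $\ell^1$-stable. Its authors proposed it as the metric for studying stability of vectorizations. It is defined by an infimum over chains of presentations of arbitrary size, and it is NP-hard to compute (Bjerkevik and Botnan, 2024).

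**Topological Machine Learning: Vectorizations and Their Inverses.** For PDs, Pegoraro (2025) introduced persistence spheres, which are linear, Lipschitz and continuously invertible on their image; see also Pegoraro (2026a). The first of these papers closes by suggesting an extension to two parameters through signed measures.

The usual bi-parameter vectorizations are built from one-dimensional slices (Corbet et al., 2019; Vipond, 2020a; Majhi et al., 2026a) or from signed barcodes (Loiseaux et al., 2023). They factor through incomplete invariants, so they are not injective. Majhi et al. (2026b) study the coarse geometry of modules of bounded presentation. Berkouk and Petit (2022) introduced projected barcodes and derived from them lower bounds for the interleaving distance. In the opposite direction, Vipond (2020b) proved that the matching and interleaving distances are locally equivalent. The direct $\ell^1$ analogue of his theorem is false (Remark 1).

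**Main Contributions.** Call a map $\Phi$ *linear* if $\Phi(M\oplus N)=\Phi(M)+\Phi(N)$. For PDs this is the usual notion.

We construct a linear, Lipschitz, bi-continuous Hilbert space representation of bi-parameter modules (Theorem 1). To our knowledge, it is the first one. We then characterize the inverse bounds that any such representation can satisfy (Theorem 2).

The main difficulty is that modules approaching a given one may be arbitrarily large and indecomposable, so there are no small summands to match or delete. We overcome it with a simplification theorem whose constants do not depend on size (Theorem 4). It implies that four ordinary barcodes determine $d$ locally, up to universal constants (Theorem 3). All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Modules and the Presentation Distance

Fix a field $\Bbbk$, and give $\mathbb R^2$ the product order. For background, see Botnan and Lesnick (2022).

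**Definition 1.** A *labelled matrix* is a matrix $\partial$ over $\Bbbk$ with finite row set $G$, finite column set $R$, and labels $\ell:G\sqcup R\to\mathbb R^2$, such that $\partial_{gr}\ne0$ implies $\ell(g)\le\ell(r)$. It *presents* the module
$$M_z=\Bbbk^{\{g:\,\ell(g)\le z\}}\big/\,\partial\,\Bbbk^{\{r:\,\ell(r)\le z\}},\qquad z\in\mathbb R^2,$$
with maps induced by inclusion. Matrices labelled in $\mathbb R$ are defined in the same way.

From now on, a *module* is a bi-parameter module with such a presentation, taken up to isomorphism.

**Definition 2** (Bjerkevik and Lesnick, 2021). A *move* replaces a labelling $\ell$ of a matrix by another labelling $\ell'$ of the same matrix, at cost $\sum_{c\in G\sqcup R}\|\ell(c)-\ell'(c)\|_1$. The distance $d(M,N)\in[0,\infty]$ is the infimum of the total cost of finite chains of moves from $M$ to $N$. Between moves one may pass to any presentation of an isomorphic module.

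Every module has a finite free resolution $0\to F_2\to F_1\to F_0\to M\to0$, given by labelled matrices $\partial_2,\partial_1$. It is *minimal* if no nonzero entry joins two equal labels. The minimal resolution is unique up to isomorphism. Every other finite free resolution is its direct sum with complexes of the form $F\xrightarrow{\mathrm{id}}F$. We write $\beta_i(M)$ for the rank of $F_i$ in the minimal resolution. Note that $\beta_1\le\beta_0+\beta_2$.

A *grid* is a finite nonempty product $\Gamma=\Gamma_1\times\Gamma_2\subset\mathbb R^2$. A module *lives on* $\Gamma$ if it has a presentation with all labels in $\Gamma$. Such a module is determined by its restriction to the poset $\Gamma$.

### 2.2 Persistence Diagrams and Persistence Spheres

A *barcode* is a finite multiset of bars $[b,e)$ with $b\in\mathbb R$ and $b<e\le\infty$. A PD is a barcode without infinite bars, identified with the counting measure of its points $(b,e)$.

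Let $W$ be the 1-Wasserstein distance in which a matched pair costs $|b-b'|+|e-e'|$, with $\infty-\infty=0$, and an unmatched bar costs its length. On PDs it is within a factor 2 of the version in Pegoraro (2025).

**Proposition 1** (Skraba and Turner, 2020). *Let a finite based chain complex carry two real labellings $\ell,\ell'$, each making the differentials labelled matrices. Then its homology barcodes satisfy $\sum_iW(B_i,B_i')\le\sum_c|\ell(c)-\ell'(c)|$.*

The argument is algebraic: along the segment from $\ell$ to $\ell'$, the persistence pairing is piecewise constant.

The *persistence sphere* of a PD $\mu$ is the function
$$S(\mu)(v)=\sum_{p=(b,e)\in\mu}\frac{e-b}{2\|(1,p)\|_2}\,\max\{0,\langle v,(1,p)\rangle\},\qquad v\in\mathbb S^2 .$$
It is the support function of a lift zonoid.

**Proposition 2** (Pegoraro, 2025). *The map $S$ is linear and Lipschitz from PDs to $L^2(\mathbb S^2)$. If $S(\mu_n)\to S(\mu)$, then $W(\mu_n,\mu)\to0$.*

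The last assertion is proved there for the uniform norm. On support functions, the uniform and $L^2$ topologies agree (Vitale, 1985).

### 2.3 Representations of Finite Grids

We use the following standard consequence of Auslander–Reiten theory; see Auslander et al. (1995, Chapter V) and Asashiba et al. (2017).

**Proposition 3.** *Let $V$ be a finite-dimensional representation of a finite poset. There are finitely many finite-dimensional representations $T_i$ such that every finite-dimensional $V'$ with $\dim\operatorname{Hom}(T_i,V')=\dim\operatorname{Hom}(T_i,V)$ for all $i$ is isomorphic to $V$.*

## 3 Bi-Parameter Persistence Spheres

Our representation has two parts. The first records the local geometry of the space of modules. The second separates modules that the first confuses. Set
$$s(x,y)=x+y,\qquad t(x,y)=x+y/2 .$$

**Definition 3.** Let $\theta\in\{s,t\}$. Take a finite free resolution of $M$ and replace every label $z$ by $\theta(z)$. The *projected barcodes* $B_0^\theta(M)$ and $B_1^\theta(M)$ are the homology barcodes of the resulting filtered complex. Put
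$$D(M,N)=\sum_{\theta\in\{s,t\}}\ \sum_{i=0,1}W\big(B_i^\theta(M),B_i^\theta(N)\big).$$

These are the projected barcodes of Berkouk and Petit (2022), computed from a resolution as in Fernandes et al. (2024). By Section 2.1, they do not depend on the resolution. There is no homology in degree 2, and only $B_0^\theta$ can have infinite bars.

Split $B_0^\theta(M)$ into two PDs. One consists of its finite bars, and the other contains a bar $[b,b+1)$ for each bar $[b,\infty)$. Together with $B_1^s$ and $B_1^t$, this gives six PDs $\mu_1(M),\dots,\mu_6(M)$. Put $D'(M,N)=\sum_iW(\mu_i(M),\mu_i(N))$. Then
$$D'\le 2D,\qquad\text{and}\qquad D\le D'\ \text{ whenever }D'<1. \tag{1}$$
The second inequality holds because a matching of cost less than 1 leaves no unit bar unmatched.

**Definition 4.** A *probe* is a triple $\pi=(\Lambda,T,\eta)$, where $\Lambda\subset\mathbb Q^2$ is a grid, $T$ is a finite-dimensional representation of $\Lambda$, and $\eta\in\mathbb Q\cap(0,1]$. Let $M^u$ be the representation $z\mapsto M_{z+(u,u)}$ of $\Lambda$, and set
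$$h_\pi(M)=\int_0^\eta\dim\operatorname{Hom}(T,M^u)\,du .$$

Averaging over translates of a grid is a familiar way to gain stability (Indyk and Thaper, 2003; for multiparameter persistence, see arXiv:2612.47414).

**Proposition 4.** *For all modules $M,N$ and $\theta\in\{s,t\}$,*
$$W\big(B_0^\theta(M),B_0^\theta(N)\big)\le d(M,N),\qquad \sum_{i=0,1}W\big(B_i^\theta(M),B_i^\theta(N)\big)\le2\,d(M,N).$$
*In particular, $D\le4d$. Moreover, each probe has a constant $L_\pi\ge1$ such that $h_\pi$ is $L_\pi$-Lipschitz and $h_\pi\le L_\pi\beta_0$.*

Suppose that $\Bbbk$ is countable, which covers finite fields and $\mathbb Q$. Then the probes can be listed, up to isomorphism, as $\pi_1,\pi_2,\dots$. The map
$$\Psi(M)=\big(2^{-n}h_{\pi_n}(M)/L_{\pi_n}\big)_{n\ge1}\in\ell^2$$
is linear and 1-Lipschitz.

**Definition 5.** The *bi-parameter persistence sphere* of $M$ is
$$\Phi_S(M)=\big(S(\mu_1(M)),\dots,S(\mu_6(M)),\Psi(M)\big)\in L^2(\mathbb S^2)^6\oplus\ell^2 .$$

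### 3.1 Continuity Theorems

**Theorem 1.** *Let $\Bbbk$ be countable. The map $\Phi_S$ is linear, injective and Lipschitz for $d$. For any modules $M,N_1,N_2,\dots$,*
$$\Phi_S(N_n)\to\Phi_S(M)\quad\Longleftrightarrow\quad d(N_n,M)\to0 .$$

No assumption is made on the sizes or the labels of the $N_n$. Replacing $S$ by a multiscale representation of PDs gives the best possible quantitative version.

**Theorem 2.** *Let $\Bbbk$ be countable, and let $\rho:[0,1]\to[0,\infty)$ be nondecreasing with $\rho(0)=0$. The following are equivalent.*

*(a) There is a linear Lipschitz map $\Phi$ from modules to a Hilbert space such that every $M$ has a constant $c_M>0$ with*
$$\|\Phi(M)-\Phi(N)\|\ge c_M\,\rho\big(\min\{d(M,N),1\}\big)\qquad\text{for all modules }N.$$

*(b) $\displaystyle\int_0^1\rho(r)^2\,r^{-3}\,dr<\infty$.*

*The same equivalence holds for PDs with the distance $W$.*

For example, $\rho(r)=r/\log^\alpha(\mathrm e/r)$ is attainable exactly when $\alpha>1/2$. Thus a single representation has an inverse that is Hölder of every exponent below 1 at every module.

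Pegoraro (2026b) gives an integral criterion of the same kind for kernel mean embeddings. It concerns bounds that are uniform over measures on a ball, and it leads to different exponents.

Both theorems follow from a comparison between $d$ and $D$.

**Theorem 3.** *For every module $M$ there are $\delta_M,r_M>0$ such that*
$$\tfrac14D(M,N)\le d(M,N)\le106\,D(M,N)$$
*holds in each of the following cases:*

*(i) $\Bbbk$ is arbitrary and $d(M,N)<\delta_M$;*

*(ii) $\Bbbk$ is countable and $D(M,N)+\|\Psi(M)-\Psi(N)\|<r_M$.*

The main ingredient is an analogue of the Eckart–Young theorem, with bar lengths in place of singular values. Let $\tau_i(N,m)\in[0,\infty]$ be the total length of the bars of $B_i^s(N)$ other than the $m$ longest.

**Theorem 4.** *Over any field, for every module $N$ and all integers $m,m'\ge0$:*

*(i) $d(N,0)$ equals the total length of $B_0^s(N)$;*

*(ii) $\tau_0(N,m)\le\inf\{d(N,N'):\beta_0(N')\le m\}\le2\tau_0(N,m)$;*

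*(iii) with $\tau=\tau_0(N,m)+\tau_1(N,m')$,*
$$\tau/2\le\inf\{d(N,N'):\beta_0(N')\le m,\ \beta_2(N')\le m'\}\le6\tau .$$

*In (ii) and (iii), some admissible $N'$ satisfies the upper bound.*

Combining Theorem 1 with Theorem 1.9 of Bjerkevik and Lesnick (2021) gives stability with respect to the data.

**Corollary 1.** *Let $\Bbbk$ be countable, and let $f,g$ be monotone $\mathbb R^2$-valued functions on the cells of a finite CW complex. Their sublevel set homology modules satisfy*
$$\|\Phi_S(H_if)-\Phi_S(H_ig)\|\le C\sum_\sigma\|f(\sigma)-g(\sigma)\|_1$$
*with a universal constant $C$.*

**Remark 1.** Slices and signed measures already fail at the zero module. Let $N_n$ be a direct sum of $n$ indicator modules of squares $z_i+[0,1/n)^2$. By Theorem 4(i), $d(N_n,0)=1$.

First take $z_i=(2i/n,-2i/n)$. A line of positive slope meets at most one square. Hence the matching distance from $N_n$ to $0$ tends to zero, and so does its 1-Wasserstein version.

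Next, let $\varphi$ be any Lipschitz map from $\mathbb R^2$ to a Hilbert space. Take all $z_i$ equal to a point $z$ where $\varphi$ is differentiable. The integral of $\varphi$ against the signed Betti measure of $N_n$ is
$$n\Big[\varphi(z)-\varphi\big(z+\tfrac{(1,0)}n\big)-\varphi\big(z+\tfrac{(0,1)}n\big)+\varphi\big(z+\tfrac{(1,1)}n\big)\Big]\longrightarrow0 .$$
Yet these signed measures have transport norm 2. So no linear Lipschitz Hilbert space representation of signed Betti measures is bi-continuous, even for their own transport metric.

## 4 Examples

**Degree One Is Needed.** Let $M$ be the indicator module of $[0,1)^2$. Let $N$ be obtained by removing the corner $[1-\varepsilon,1)^2$, with $0<\varepsilon<1/2$. Their degree-zero projected barcodes agree, so Theorem 3(i) would fail without degree one. The notch is seen by $B_1^s$, which changes from $\{[1,2)\}$ to $\{[1,2-\varepsilon),[2-2\varepsilon,2-\varepsilon)\}$.

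**Probes Are Needed.** For $\lambda\in\Bbbk\setminus\{0,1\}$, take generators $g_1,g_2$ at the origin. Impose the relations $g_1$, $g_2$, $g_1+g_2$, $g_1+\lambda g_2$ at $(1,4)$, $(2,3)$, $(3,2)$, $(4,1)$, respectively. The ranks of all submatrices of $\partial_1$ and $\partial_2$ are independent of $\lambda$, and hence so are the projected barcodes. The modules are pairwise non-isomorphic, because the cross-ratio of the four relations is an invariant.

By Lemma 4 below, these modules are at mutual distance at least 1. Therefore countability of $\Bbbk$ is necessary for a topological embedding into a separable space.

**Computational Aspects.** The six PDs, and with them $D$, are computable in polynomial time: one computes a resolution and runs the ordinary persistence algorithm twice. Each coordinate of $\Psi$ requires finitely many rank computations. The proof of inverse continuity at $M$ uses only finitely many coordinates of $\Psi$, but these depend on $M$.

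## 5 Conclusion and Broader Impact

Linearity, stability and continuity of the inverse remain compatible in two parameters, and the attainable inverse moduli are the same as for PDs. In particular, every continuous function of a bi-parameter module is a continuous function of its persistence sphere.

Two questions remain. The constants $\delta_M$, $r_M$ and $c_M$ depend on $M$, and we have not studied how to select probes in applications. Also, our proofs use the fact that two flags have a common adapted basis. This fails for three flags, and we do not know whether Theorem 1 extends to three or more parameters.

## Appendix: Proofs of the Results

### A.1 Two Lemmas on Labelled Matrices

A *filtration* of a finite-dimensional space $V$ is a family $X_a=\operatorname{span}\{v_i:a_i\le a\}$, $a\in\mathbb R$. We say that the basis $(v_i)$ is *adapted* to $X$, with *values* $a_i$. Any two filtrations have a common adapted basis, by the Bruhat decomposition. If $X_a\subset X'_a$ for all $a$, then
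$$\int\dim(X'_a/X_a)\,da=\sum_i a_i-\sum_i a_i'. \tag{2}$$

A filtration of a linear map $\partial:V_1\to V_0$ is a filtration of each $V_j$ such that $\partial X_aV_1\subset X_aV_0$. Two filtrations $X,Y$ of $\partial$ define a module
$$M(X,Y)_{(a,b)}=(X_aV_0\cap Y_bV_0)\big/\,\partial(X_aV_1\cap Y_bV_1).$$
In common adapted bases, $\partial$ is a labelled matrix presenting this module. Every labelled matrix arises in this way, with $X$ and $Y$ given by the two coordinates of its labels.

No condition links $X$ to $Y$, so we may deform them separately. The interpolation below follows the method of Bjerkevik and Lesnick (2021, Section 5).

**Lemma 1.** *Let $X,X',Y$ be filtrations of $\partial$, with $X_a\subset X_a'$ on both spaces. Then*
$$d\big(M(X,Y),M(X',Y)\big)\le\sum_{j=0,1}\int\dim(X'_aV_j/X_aV_j)\,da .$$
*The same holds with the two coordinates exchanged.*

*Proof.* In each $V_j$, choose a basis $(v_i)$ adapted to $X$ and $X'$, with values $a_i\ge a_i'$. For $u\in[0,1]$, the values $a_i(u)=(1-u)a_i+ua_i'$ define a filtration $X(u)$ of $\partial$. Indeed, the inequality imposed by a nonzero matrix entry holds at $u=0$ and at $u=1$.

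Divide $[0,1]$ into finitely many closed intervals, on each of which both bases can be ordered so that $a_1(u)\le a_2(u)\le\cdots$ throughout. Fix one such interval $[u_0,u_1]$. In each $V_j$, choose a basis $(v_i')$ adapted to $Y$ and satisfying
$$\operatorname{span}(v'_1,\dots,v'_i)=\operatorname{span}(v_1,\dots,v_i)\qquad\text{for all }i.$$
For every $u\in[u_0,u_1]$, this basis is adapted to $X(u)$ with values $a_i(u)$.

Hence a single move joins $M(X(u_0),Y)$ to $M(X(u_1),Y)$. Its cost is $(u_1-u_0)\sum(a_i-a_i')$, where the sum runs over both bases. Add these costs and apply (2). ∎

**Lemma 2.** *Take the minimal resolution of $N$, and let $\theta\in\{s,t\}$.*

*(i) The barcode $B_0^\theta(N)$ has $\beta_0(N)$ bars, and $B_1^\theta(N)$ has $\beta_2(N)$ bars. Together, their finite endpoints are exactly the values of $\theta$ on the labels of the resolution, counted with multiplicity.*

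*(ii) Let $i\in\{0,1\}$ and $j\le\operatorname{rank}\partial_{i+1}$. Then $\partial_{i+1}$ has an invertible $j\times j$ submatrix for which*
$$\sum_{\text{columns}}\theta(\ell)-\sum_{\text{rows}}\theta(\ell)$$
*equals the total length of the $j$ shortest bars of $B_i^\theta(N)$.*

*Proof.* Label $A=\partial_{i+1}$ in $\mathbb R$ by $\theta\circ\ell$. The *gap* of an entry is its column label minus its row label. By minimality, all nonzero entries have positive gap.

Choose a nonzero entry $(g,r)$ of smallest gap. Every other nonzero entry in row $g$ has column label at least that of $r$. Every other nonzero entry in column $r$ has row label at most that of $g$. So this row and column can be cleared by changes of basis that preserve the filtrations.

What remains is the Schur complement, whose nonzero entries have gap at least that of $(g,r)$. Repeating the step gives $\operatorname{rank}A$ pivots with positive, nondecreasing gaps. They give the finite bars of the one-parameter module presented by $A$. The rows and columns of the first $j$ pivots form an invertible submatrix of $A$, since its determinant is, up to sign, the product of these pivots.

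A finite filtered complex is a direct sum of complexes $\Bbbk$ and $\Bbbk\xrightarrow{1}\Bbbk$, with the same multiset of labels in each degree. Hence the finite bars of $\operatorname{coker}\partial_{i+1}$ are those of $H_i$, which proves (ii). Since there are $\operatorname{rank}\partial_{i+1}$ such bars, no summand $\Bbbk\to\Bbbk$ has two equal labels. As $\partial_2$ is injective, (i) follows. ∎

### A.2 Proofs of Propositions 3 and 4

*Proof of Proposition 3.* Let $Y$ be an indecomposable summand of $V$. By Auslander–Reiten theory, there is a map $f:Y\to Y'$ of finite-dimensional representations such that a map out of $Y$ factors through $f$ exactly when it is not a split monomorphism. Therefore
$$\dim\operatorname{Hom}(Y,V')-\dim\operatorname{Hom}(Y',V')+\dim\operatorname{Hom}(\operatorname{coker}f,V')$$
equals the multiplicity of $Y$ in $V'$ times $\dim(\operatorname{End}Y/\operatorname{rad}\operatorname{End}Y)$.

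Take as the $T_i$ all these $Y$, $Y'$ and $\operatorname{coker}f$, together with the indecomposable projectives. The hypothesis then shows that $V$ is a summand of $V'$ and that the two have the same dimension. ∎

*Proof of Proposition 4.* It suffices to consider one move, on a matrix $\partial$ with rows $G$ and columns $R$. The first inequality is Proposition 1 for the two-term complex $\partial$, since $s$ and $t$ are 1-Lipschitz for $\|\cdot\|_1$.

For the second inequality, we lift the move to resolutions, as in Bjerkevik and Lesnick (2021, Section 5). Interpolate the labels linearly and subdivide. We may then assume that one ordering of $R$ sorts the first coordinates throughout the move, and that another sorts the second coordinates.

These orderings give two complete flags in $\Bbbk^R$. Choose a basis of $\ker\partial$ adapted to its intersections with both flags. If a basis vector enters the flags at steps $i$ and $j$, label it with the $i$-th first coordinate and the $j$-th second coordinate of $R$. At every time, this extends $\partial$ to a free resolution, and the matrices do not depend on time.

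Each index $i$, and each index $j$, is used at most once. So the new labels move no more in total than those of $R$. Proposition 1 now gives the bound with constant 2.

Next fix a probe. A projective presentation of $T$ provides points $(z_i)_{i\in I}$ and $(z_j)_{j\in J}$ of $\Lambda$, and scalars $a_{ji}$ that vanish unless $z_i\le z_j$. They define a map
$$\alpha:\bigoplus_{i\in I}M^u_{z_i}\to\bigoplus_{j\in J}M^u_{z_j}$$
whose kernel is $\operatorname{Hom}(T,M^u)$. Thus $h_\pi\le|I|\beta_0$, and
$$\dim\operatorname{Hom}(T,M^u)=\sum_{i\in I}\dim M^u_{z_i}-\sum_{j\in J}\dim M^u_{z_j}+\dim\operatorname{coker}\alpha. \tag{3}$$

Call a pair $(i,c)\in(I\sqcup J)\times(G\sqcup R)$ *active* if $\ell(c)\le z_i+(u,u)$. Each $M^u_{z_i}$ is the cokernel of the submatrix of $\partial$ selected by the active pairs $(i,c)$. Likewise, $\operatorname{coker}\alpha$ is the cokernel of the active submatrix of
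$$[\,\mathrm{Id}_J\otimes\partial\ \mid\ a\otimes\mathrm{Id}_G\,].$$

Adding or deleting one row or column changes the dimension of a cokernel by at most 1. Hence the move changes (3) by at most twice the number of pairs whose status changes. The status of $(i,c)$ changes only for $u$ in an interval of length at most $\|\ell(c)-\ell'(c)\|_\infty$. Integrating in $u$ shows that $L_\pi=1+2(|I|+|J|)$ works. ∎

### A.3 Proof of Theorem 4

The number $\tau_i(N,m)$ is the $W$-distance from $B_i^s(N)$ to the set of barcodes with at most $m$ bars. All the lower bounds therefore follow from Proposition 4 and Lemma 2(i). For the upper bounds, we may assume $\tau_0(N,m)<\infty$.

**Step 1: removing generators.** Let $\partial=\partial_1$ come from the minimal resolution of $N$. Suppose that $j=\beta_0(N)-m$ is positive, since otherwise we can take $N'=N$. There are at most $m$ infinite bars, so $j\le\operatorname{rank}\partial$.

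Lemma 2(ii) gives rows $G_0$ and columns $R_0$ of an invertible $j\times j$ submatrix $A$, with
$$\sum_{R_0}s(\ell)-\sum_{G_0}s(\ell)=\tau_0(N,m). \tag{4}$$
Split $\Bbbk^R=U\oplus U'$ and $\Bbbk^G=V\oplus V'$ into coordinate subspaces, with $U=\Bbbk^{R_0}$ and $V=\Bbbk^{G_0}$. Write $\partial|_U=(A,A')$, where $A':U\to V'$. Note that $\dim V'=m$.

Define a new direct sum filtration by
$$\widetilde X_aU=A^{-1}(X_aV),\qquad \widetilde X_aV'=X_aV'+A'\widetilde X_aU,$$
leaving $U'$ and $V$ unchanged. This is a filtration of $\partial$, and it contains $X$. Since $A'X_aU\subset X_aV'$, we have
$$\dim(\widetilde X_aV'/X_aV')\le\dim(\widetilde X_aU/X_aU).$$
By (2), the integral of the right side is $\sum_{R_0}x(\ell)-\sum_{G_0}x(\ell)$.

Define $\widetilde Y$ from $Y$ in the same way, and put $N'=M(\widetilde X,\widetilde Y)$. Apply Lemma 1 once in each coordinate. By (4) and $s=x+y$, we obtain
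$$d(N,N')\le2\tau_0(N,m).$$
When $m=0$ we have $V'=0$, and the factor 2 disappears.

It remains to count the generators of $N'$. Let $v\in X_aV\cap Y_bV$. Then $A^{-1}v\in\widetilde X_aU\cap\widetilde Y_bU$. So in $N'_{(a,b)}$, the vector $v$ is identified with
$$-A'A^{-1}v\in\widetilde X_aV'\cap\widetilde Y_bV'.$$
Thus $N'$ is a quotient of the free module $(a,b)\mapsto\widetilde X_aV'\cap\widetilde Y_bV'$, which has rank $m$. This proves (i) and (ii).

**Step 2: removing relations.** Now take the minimal resolution $\Bbbk^Z\to\Bbbk^R\to\Bbbk^G$ of $N'$, with coordinate filtrations $X,Y$. Suppose that $j=\beta_2(N')-m'$ is positive, since otherwise we are done.

Lemma 2(ii) gives an invertible $j\times j$ submatrix $A$ of $\partial_2$, on rows $R_0$ and columns $Z_0$, with
$$\sum_{Z_0}s(\ell)-\sum_{R_0}s(\ell)=\tau_1(N',m').$$
Put $E=\Bbbk^{Z_0}$, split $\Bbbk^R=U\oplus U'$ as before, and write $\partial_2|_E=(A,A')$.

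Replace the filtrations of $U$ by the smaller filtrations $A(X_aE)$ and $A(Y_bE)$, and change nothing else. The results are still filtrations of $\partial_1$. By Lemma 1 and (2), the module $N''$ they define satisfies
$$d(N',N'')\le\tau_1(N',m').$$

A relation in $U$ that is present at $(a,b)$ now has the form $Av$, with $v\in X_aE\cap Y_bE$. It is redundant, because $\partial_1Av=-\partial_1A'v$ and $A'v\in X_aU'\cap Y_bU'$. Hence $\partial_1|_{U'}$ presents $N''$.

This matrix has the same rank as $\partial_1$, so its kernel has dimension $\beta_2(N')-j=m'$. As in the proof of Proposition 4, it extends to a free resolution with $F_2$ of rank $m'$. Thus $\beta_2(N'')\le m'$ and $\beta_0(N'')\le m$.

Finally, Proposition 4 gives $\tau_1(N',m')\le\tau_1(N,m')+2d(N,N')$. Therefore
$$d(N,N'')\le6\tau_0(N,m)+\tau_1(N,m')\le6\tau.\qquad∎$$

### A.4 Proof of Theorem 3

Let $\mathcal L$ be the set of labels of the minimal resolution of $M$. The set
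$$P=\{z\in\mathbb R^2:s(z)\in s(\mathcal L),\ t(z)\in t(\mathcal L)\}$$
is finite and contains $\mathcal L$. Fix a grid $\Gamma\supset P$, so that $M$ lives on $\Gamma$.

Choose $\gamma\in(0,1]$ no larger than any gap between consecutive elements of $\Gamma_1$ or $\Gamma_2$, and no larger than the length of any projected bar of $M$.

**Lemma 3.** *If $\varepsilon=D(M,N)<\gamma/25$, then some module $N^*$ living on $\Gamma$ satisfies $d(N,N^*)\le106\,\varepsilon$.*

*Proof.* By Lemma 2(i),
$$\tau_0(N,\beta_0(M))+\tau_1(N,\beta_2(M))\le\varepsilon.$$
Theorem 4 gives $N'$ with $\beta_0(N')\le\beta_0(M)$, $\beta_2(N')\le\beta_2(M)$ and $d(N,N')\le6\varepsilon$. By Proposition 4, $D(M,N')\le25\varepsilon<\gamma$.

Optimal matchings of the four pairs of barcodes therefore leave no bar of $M$ unmatched. In each pair, $N'$ has no more bars than $M$, so the matchings are bijections. By Lemma 2(i), summing over the labels $z$ of the minimal resolution of $N'$ gives
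$$\sum_z\Big[\operatorname{dist}\big(s(z),s(\mathcal L)\big)+\operatorname{dist}\big(t(z),t(\mathcal L)\big)\Big]\le25\varepsilon .$$

Since $x=2t-s$ and $y=2s-2t$, we have $\|z\|_1\le4(|s(z)|+|t(z)|)$. So the $\ell^1$ distances from these labels to $P$ add up to at most $100\varepsilon$.

In the minimal presentation of $N'$, round each coordinate of each label to the nearest element of $\Gamma_1$ or $\Gamma_2$, breaking ties downward. Rounding is monotone, so this is a move. Its cost is at most $100\varepsilon$, and the resulting module $N^*$ lives on $\Gamma$. ∎

**Lemma 4.** *Let $M$ live on any grid $\Gamma$ whose coordinate gaps are at least $\gamma\in(0,1]$. Every $N\not\cong M$ living on $\Gamma$ satisfies $d(M,N)\ge\gamma$. If $\Bbbk$ is countable, there is also $\kappa>0$ such that every such $N$ satisfies $\|\Psi(M)-\Psi(N)\|\ge\kappa$.*

*Proof.* For $0\le u<\gamma$, a module living on $\Gamma$ has isomorphic restrictions to $\Gamma$ and to $\Gamma+(u,u)$.

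Suppose that a chain of moves of cost less than $\gamma$ joins $M$ to $N$. Consider the $i$-th coordinate of one label in one move, and suppose it changes by $\delta$. The intervals $[a,a+\gamma)$, $a\in\Gamma_i$, are disjoint. So this coordinate crosses $\Gamma_i+u$ only for a set of $u\in[0,\gamma)$ of measure at most $|\delta|$.

Hence there is a $u$ for which no crossing occurs anywhere in the chain. The restriction to $\Gamma+(u,u)$ is then constant along the chain, and $M\cong N$. This proves the first claim.

For the second claim, replace each coordinate $a$ of $\Gamma$ by a rational number in $[a,a+\gamma/2)$. This gives a grid $\Lambda$, which we identify with $\Gamma$ as a poset. Fix a rational $\eta\in(0,\gamma/2)$. For $N$ living on $\Gamma$, we have $N^u\cong N|_\Gamma$ for all $u\in[0,\eta]$. Therefore
$$h_{(\Lambda,T,\eta)}(N)=\eta\,\dim\operatorname{Hom}(T,N|_\Gamma).$$

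Apply Proposition 3 to $M|_\Gamma$. It gives finitely many probes such that, for each $N\not\cong M$ living on $\Gamma$, one of them differs on $M$ and $N$ by at least $\eta$. Let $\kappa$ be $\eta$ times the smallest weight of these probes in $\Psi$. ∎

*Proof of Theorem 3.* The left inequality is in Proposition 4. For the right inequality, it suffices to show that Lemma 3 applies and gives $N^*\cong M$.

(i) Put $\delta_M=\gamma/425$. Then $D(M,N)\le4d(M,N)<\gamma/25$, and
$$d(M,N^*)\le d(M,N)+106\cdot4\,d(M,N)<\gamma .$$

(ii) Put $r_M=\min\{\gamma/25,\kappa/106\}$. Then $D(M,N)<\gamma/25$. Since $\Psi$ is 1-Lipschitz,
$$\|\Psi(M)-\Psi(N^*)\|\le\|\Psi(M)-\Psi(N)\|+106\,D(M,N)<\kappa .$$

In both cases Lemma 4 gives $N^*\cong M$. ∎

### A.5 Proof of Theorem 1

Resolutions, homology and $\operatorname{Hom}(T,\cdot)$ commute with direct sums, so $\Phi_S$ is linear. It is Lipschitz by Propositions 2 and 4 and by (1).

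Suppose that $\Phi_S(N_n)\to\Phi_S(M)$. Proposition 2 gives $D'(M,N_n)\to0$, and so $D(M,N_n)\to0$ by (1). Also $\Psi(N_n)\to\Psi(M)$. For large $n$, Theorem 3(ii) gives
$$d(M,N_n)\le106\,D(M,N_n)\to0.$$

In particular, $\Phi_S(N)=\Phi_S(M)$ implies $d(M,N)=0$. Applying Lemma 4 to a grid on which both modules live gives $M\cong N$. ∎

### A.6 Proof of Theorem 2

By monotonicity, condition (b) is equivalent to $\sum_{k\ge0}4^k\rho(2^{-k})^2<\infty$.

**(b) implies (a).** Put
$$w_k=\sum_{j=0}^k2^{j-k}\big(2^j\rho(2^{-j})+2^{-j}\big).$$
This sequence is positive, and it is square summable by Young's inequality. It satisfies $w_k\ge2^k\rho(2^{-k})$ and $w_{k+1}\ge w_k/2$.

Let $\chi(x)=\max\{0,1-|x|\}$. For $k\ge0$ and $c\in\mathbb Z^2$, set
$$\chi_{k,c}(b,e)=\chi(2^kb-c_1)\,\chi(2^ke-c_2).$$
For fixed $k$, these functions form a partition of unity, with at most four nonzero terms at any point. Define
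$$\varphi(b,e)=\Big(e-b,\ \big(w_k2^{-k}\chi_{k,c}(b,e)\big)_{k\ge0,\ c_2\ge c_1+2}\Big),\qquad S_w(\mu)=\sum_{p\in\mu}\varphi(p).$$

The map $\varphi$ vanishes on the diagonal, and
$$\|\varphi(p)-\varphi(q)\|^2\le\Big(1+8\sum_kw_k^2\Big)\|p-q\|_1^2.$$
Hence $S_w$ is linear and Lipschitz on PDs.

Fix a PD $\mu$ with distinct points $p_i$ of multiplicities $m_i$, and put $m=\sum m_i$. We claim that, for all large $k$ and every PD $\nu$,
$$\|S_w(\mu)-S_w(\nu)\|<w_k2^{-k-1}\quad\Longrightarrow\quad W(\mu,\nu)\le(8m+1)2^{-k}. \tag{5}$$

Let $\psi_i$ be the sum of the at most four functions $\chi_{k,c}$ that are positive at $p_i$. Then $0\le\psi_i\le1$ and $\psi_i(p_i)=1$. The support of $\psi_i$ lies in the $\ell^1$ ball of radius $4\cdot2^{-k}$ about $p_i$. For large $k$, these balls are disjoint, all the indices used satisfy $c_2\ge c_1+2$, and $w_k\le2$.

By the Cauchy–Schwarz inequality, the hypothesis of (5) gives $\int\psi_i\,d\nu>m_i-1$. So $\nu$ has at least $m_i$ points in the $i$-th ball. Match $m_i$ of them to the copies of $p_i$, at total cost at most $4m2^{-k}$. By the first coordinate of $S_w$, the remaining bars of $\nu$ have total length at most $2^{-k}+4m2^{-k}$. This proves (5).

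Let $\Phi$ be given by Definition 5, with $S_w$ in place of $S$. It is linear and Lipschitz. Apply (5) to the six PDs of $M$, and then use (1) and Theorem 3(ii). We obtain integers $k_0,j_0\ge0$, depending only on $M$, such that for all $k\ge k_0$ and all $N$,
$$\|\Phi(M)-\Phi(N)\|<w_k2^{-k-1}\quad\Longrightarrow\quad d(M,N)\le2^{j_0-k}. \tag{6}$$

Put $J=\max\{k_0,j_0+1\}$ and $r=\min\{d(M,N),1\}$. There is nothing to prove if $r=0$, so suppose $r\in(2^{-k-1},2^{-k}]$. The conclusion of (6) fails at the index $k+J$. Therefore
$$\|\Phi(M)-\Phi(N)\|\ge w_{k+J}2^{-k-J-1}\ge\tfrac12\,4^{-J}w_k2^{-k}\ge\tfrac12\,4^{-J}\rho(r).$$
For PDs, the same computation applies to $S_w$, using (5) directly.

**(a) implies (b).** We quantify the differentiability obstruction for sum pooling (see Amir et al., 2023) by a classical square function estimate.

Let $Q_x$ be the free module with one generator at $(x,0)$. The curve $x\mapsto\Phi(Q_x)$ is Lipschitz. Let $f$ be a compactly supported Lipschitz curve that agrees with it on $[-1,2]$, and put
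$$\Delta_k(x)=f(x+2^{-k})+f(x-2^{-k})-2f(x).$$
Plancherel's theorem for Hilbert-valued functions gives
$$\int\sum_{k\ge0}4^k\|\Delta_k(x)\|^2dx=\int\sum_{k\ge0}16\cdot4^k\sin^4(2^{-k-1}\xi)\,\|\hat f(\xi)\|^2d\xi\le C\int\xi^2\|\hat f(\xi)\|^2d\xi<\infty .$$
So there is $x\in[0,1]$ with $\sum_k4^k\|\Delta_k(x)\|^2<\infty$.

Take $M=Q_x\oplus Q_x$ and $N_k=Q_{x+2^{-k}}\oplus Q_{x-2^{-k}}$. By linearity, $\Phi(N_k)-\Phi(M)=\Delta_k(x)$. By Proposition 4, $d(M,N_k)\ge2^{1-k}$. Condition (a) now gives
$$c_M\,\rho(2^{-k})\le\|\Delta_k(x)\|\qquad\text{for all }k\ge0,$$
and hence $\sum_k4^k\rho(2^{-k})^2<\infty$. For PDs, use the bar $[x,3)$, $x\in[-1,2]$, in place of $Q_x$. ∎
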